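# Fixed Budget Can Be Quadratically Harder Than Fixed Confidence When the Best Arm Is Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-arm identification is studied in a fixed-confidence setting (FC) and a fixed-budget setting (FB). Balagopalan et al. (2026) showed that, in every structured problem with a unique best arm, an FC algorithm with expected sample complexity $A\ln(1/\delta)$ yields an FB algorithm with the same sample complexity up to logarithmic factors. We show that this fails by a polynomial factor without uniqueness, and we determine that factor. With $m$ best arms, the worst-case FB sample complexity is $\Theta(A\ln(1/\delta)\min\{m,\ln(1/\delta)\})$. With $K$ unit-variance Gaussian arms, it is $A\min\{\ln^2(1/\delta),\,K+\ln(1/\delta)\}$ up to powers of $\ln K$. The Gaussian overhead therefore grows to about $\sqrt K$ and then falls again, so error exponents cannot detect it. Our lower bounds hold for all FB algorithms, even when $A$ is known. They also hold for finding an $\varepsilon$-good arm when the best arm is unique.

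## 1 Introduction

In best-arm identification (BAI), a learner samples from $K$ arms and must name one with the largest mean. In the fixed-confidence setting (FC), it receives a failure rate $\delta$ and decides when to stop. In the fixed-budget setting (FB), the number of samples is set in advance. We write $\ell:=\ln(1/\delta)$ throughout.

Balagopalan et al. (2026) connect the two settings in arbitrary structured problems through two meta algorithms. The first, FCW2S, takes a vote among copies of a constant-confidence FC algorithm. It produces a *strong* FC algorithm, whose sample complexity bound holds with probability $1-\delta$. The second, FC2FB, converts a strong FC algorithm into an FB algorithm. Together, they turn an expected sample complexity of $A\ell$ into a budget of $O(A\ell)$ when $A$ is known, and they lose only logarithmic factors when it is not.

Their analysis assumes a unique best arm, and they leave the other case for future work. That case covers ties, and also any task in which a near-optimal arm is acceptable. This leads to our question:

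> *When several answers are correct, is FB still no harder than FC up to logarithmic factors?*

Existing results suggest that it might be. FC2FB makes no real use of uniqueness. For finding a good arm in an infinite reservoir, Gong and Sellke (2023) show that FC costs order $\ell$ and FB costs order $\ell\ln^2\ell$, which is again a logarithmic gap. On the other hand, a vote can split among the correct answers.

We show that the answer is no. Call the worst-case ratio between the optimal budget and $A\ell$ the *overhead*. Our results are as follows, where $\tilde\Theta$ hides powers of $\ln K$.

| Problems | Overhead | Source |
|---|---|---|
| Unique best arm | $\Theta(1)$ | Balagopalan et al. (2026) |
| At most $m$ best arms | $\Theta(\min\{\ell,\,m\})$ | Section 3 |
| $K$ Gaussian arms | $\tilde\Theta(\min\{\ell,\,1+K/\ell\})$ | Section 4 |

In both new cases, there are problems with polynomially many arms and inverse-polynomial gaps on which FB needs about $\ell^2$ samples, while FC has a linear cost at every confidence level. The lower bounds are information-theoretic, so they are not limited to black-box reductions.

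Section 5 gives consequences for strong FC algorithms, $\varepsilon$-good arms and weak FC algorithms. Related work is discussed in Appendix A, and the proofs follow it.

Our results do not contradict the guarantee of FC2FB. They show that, without uniqueness, the strong algorithm it needs as input may not exist at a comparable cost. The hard problems are built for this purpose, and we claim no such gap for unstructured bandits.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|y\|_w^2=\sum_i w_iy_i^2$. The letters $c$ and $C$ denote positive universal constants. We always take $K\ge2$ and $\delta\le1/e$, so $\ell\ge1$.

**The structured best-arm identification problem.** An instance $\nu$ is a $K$-tuple of reward distributions from a known class $\mathcal M$. Each pull gives an independent reward. Let $G(\nu)$ be the set of arms with the largest mean. An output $\hat J$ is wrong if $\hat J\notin G(\nu)$. A class is *Gaussian* if all its distributions are Gaussian with variance one. We then identify an instance with its mean vector. Algorithms may be randomized.

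**The fixed-budget setting (FB).** Let $B^*(\mathcal M,\delta)$ be the least $B$ such that some algorithm making at most $B$ pulls is wrong with probability at most $\delta$ on every $\nu\in\mathcal M$.

**The fixed-confidence setting (FC).** An algorithm with stopping time $\tau$ is *$\delta$-correct* if $\mathbb P_\nu(\tau<\infty,\hat J\notin G(\nu))\le\delta$ for every $\nu\in\mathcal M$.

**Definition 2.1 (Slope).** An FC algorithm $\mathcal A$ has *slope* $A\ge1$ if, for every $\delta\le1/e$, the run $\mathcal A(\delta)$ is $\delta$-correct and satisfies $\mathbb E_\nu[\tau]\le A\ln(1/\delta)$ for all $\nu\in\mathcal M$. We then also say that $\mathcal M$ has slope $A$.

A bound $A_1\ell+A_0$ gives slope $A_1+A_0$. Any start-up cost is thus charged to FC in full and cannot account for our separations.

Following Balagopalan et al. (2026), an FC algorithm is *strong* if, for every $\delta$, it is $\delta$-correct and $\mathbb P(\tau>T^*_\delta)\le\delta$ with $T^*_\delta=A_1\ell+A_0$. It is *weak at level $\delta_0$* if it is $\delta_0$-correct and $\mathbb P(\tau>f)\le\delta_0$ for some $f$.

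Suppose a $\delta$-correct family satisfies $\mathbb P_\nu(\tau>T^*_\delta)\le\delta$ throughout $\mathcal M$, for any function $T^*_\delta$. Truncating it gives

$$B^*(\mathcal M,\delta)\le T^*_{\delta/2}.\tag{1}$$

## 3 From Fixed Confidence to Fixed Budget with Several Best Arms

**Warm up: Paying twice.** One run at confidence about $\delta$ costs about $A\ell$ samples, but Markov's inequality only makes it stop on time with constant probability. Running about $\ell$ copies and accepting the first answer repairs this, at a cost of $A\ell^2$. When there are few best arms, we can use cheaper copies and wait until several agree.

> **Algorithm 1: Quorum$(\mathcal A,\delta_0,N,v)$**
> 1. Run $N$ independent copies of $\mathcal A(\delta_0)$ in round robin.
> 2. A copy that stops casts one vote for its output.
> 3. Return the first arm to receive $v$ votes. If none does, never stop.

This is FCW2S with a vote threshold in place of a plurality.

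**Theorem 3.1 (Sample complexity of Quorum).** Suppose that every instance has at most $m$ best arms and that $\mathcal A$ has slope $A$. Let $k=\min\{m,\ell\}$, $\delta_0=e^{-5k}$, $N=\lceil8\ell\rceil$ and $v=\lceil N/(2m)\rceil$. Then Quorum is $\delta$-correct and $\mathbb P(\tau>360Ak\ell)\le\delta$. Hence

$$B^*(\mathcal M,\delta)\le1440\,A\ell\min\{m,\ell\}.$$

The proof is in Appendix B. Our first main result is that no algorithm improves on this by more than a constant, at any confidence level.

**Theorem 3.2 (Lower bound for general rewards).** For every integer $m\ge1$ and every $A\ge6$, there is a class $\mathcal M$ of slope $A$ with $3m$ arms, rewards in $[0,1]$ and exactly $m$ best arms, for which the following holds. Every algorithm with budget $B$ is wrong on some instance with probability at least

$$\tfrac12\exp\left(-2\sqrt b-4b/m\right),\qquad b:=3B/A.$$

Consequently, for every $\delta\le1/e$,

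$$B^*(\mathcal M,\delta)\ge\tfrac1{600}\,A\ell\min\{m,\ell\}.$$

In this class, the learner must determine any one of $m$ hidden bits. It can request hints of any strength, but stronger hints arrive more rarely, and it cannot choose which bit a hint concerns. An FC algorithm waits for one strong hint. An FB algorithm must allow for strong hints failing to arrive, while the weak hints spread over all $m$ bits. The proof is in Appendix C.

## 4 From General to Gaussian Rewards

The hints in Theorem 3.2 use unusual reward distributions. Our second main result shows that the quadratic gap also occurs under Gaussian noise.

**Theorem 4.1 (Lower bound for Gaussian rewards).** For every $K\ge2$ and $\delta\le1/e$, there is a Gaussian class $\mathcal M$ with $K$ arms and slope $A\le C\ln^2K$ such that

$$B^*(\mathcal M,\delta)\ge\frac{c\,A\min\{\ell^2,\ \ell+K\}}{\ln^4K}.$$

The class depends on the target $\delta$, but its slope bound holds at all confidence levels.

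**The construction.** There are two ways to find a best arm. One is to search for a needle in a haystack. This achieves any confidence, but only bounds the expected time. The other is to take a random walk in a hidden directed graph and return the arm attached to the endpoint. That arm is best unless it is a *trap*, meaning that very few walks lead to it.

A walk of length $k\le L$ ends in a trap with probability at most $2^{-k}$. To be much more confident than $2^{-L}$, the learner would have to find many walks with a common destination. We show that about $L^2$ pulls do not suffice for this.

The graph needs about $L^3$ nodes, so storing it explicitly would take too many arms for a tight bound. We store it in $\tilde O(L^2)$ arms with the hashing scheme of Siegel (2004). The proof is in Appendix D.

The means in Theorem 4.1 lie in $[-\sqrt K,1]$. A polynomial gap remains when they are bounded.

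**Corollary 4.2 (Bounded means).** For infinitely many $K$, there is a Gaussian class with $K$ arms, means in $[-1,1]$ and some slope $A$, such that $B^*(\mathcal M,\delta)\ge cA\ell^2/\ln^4K$ at some $\ell=\Theta(K^{1/4}\ln K)$.

Theorem 3.1 matches the term $\ell^2$ in Theorem 4.1. The next result matches the term $\ell+K$.

**Theorem 4.3 (Upper bound for Gaussian rewards).** Every Gaussian class with $K$ arms and slope $A$ satisfies

$$B^*(\mathcal M,\delta)\le C A(\ell+K)\ln^4K.$$

The algorithm, given in Appendix E, uses the value of $A$ and is not meant to be computationally efficient.

Together, these results show that the Gaussian overhead peaks at $\tilde\Theta(\sqrt K)$, near $\ell=\sqrt K$. For general rewards, it rises to $\Theta(K)$ and stays there.

## 5 Applications

### 5.1 Strong Fixed-Confidence Algorithms

By (1), our lower bounds also apply to high-probability FC guarantees. Letting $\delta\to0$ shows that every strong algorithm for the class of Theorem 3.2, with constants uniform over the class, has $A_1\ge Am/600$. Thus any replacement for FCW2S must lose a factor of order $m$.

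The same class shows why a strong algorithm must meet its deadline with probability as high as $1-\delta$. Appendix C shows that its FC algorithm satisfies

$$\mathbb P(\tau>A\ell y)\le e^{-y}\qquad\text{for all }y\ge1.\tag{2}$$

Fix $\alpha\in[0,1)$. The deadline $A\ell^{1+\alpha}$ is then missed with probability at most $\exp(-\ell^\alpha)$. Yet FB needs $A\ell^2/600$ samples whenever $\ell\le m$.

### 5.2 Finding an ε-Good Arm

Our upper bounds use $G(\nu)$ only as a set of acceptable answers, so they apply to the set of $\varepsilon$-good arms.

The lower bounds transfer as well. In both constructions, every suboptimal arm has gap at least a known $\eta$, with $\eta=3/(Am)$ in Appendix C and $\eta\ge1/K$ in Appendix D. Set $\varepsilon=\eta/3$ and add $\varepsilon i/K$ to every reward of arm $i$. These known shifts do not change the learner's information. The best arm becomes unique, and the $\varepsilon$-good arms are exactly the former best arms.

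Balagopalan et al. (2026) ask for a reduction that handles all $\varepsilon$ at once. For inputs with an expected sample complexity guarantee, a logarithmic overhead is impossible even for a single $\varepsilon$.

### 5.3 Weak Fixed-Confidence Algorithms

FCW2S accepts a weak algorithm at any level $\delta_0<1/(4e)$. The exact threshold is $1/3$ for a unique best arm, and it decreases with the number of best arms.

**Proposition 5.1 (Threshold for weak algorithms).** Consider classes with at most $m$ best arms.

1. If $\delta_0<1/(m+2)$, Quorum turns any weak algorithm at level $\delta_0$ into a strong one with $T^*_\delta=O(f\ell)$. The implied constant depends only on $m$ and $\delta_0$.
2. If $\delta_0\ge1/(m+2)$, some class has a weak algorithm at level $\delta_0$ with $f=1$, although $B^*(\mathcal M,\delta)=\infty$ for all $\delta<1/(m+1)$.

The proof is in Appendix B.

## 6 Conclusion

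Uniqueness of the correct answer is essential for transferring expected FC guarantees to FB at logarithmic cost. Without it, the budget can be quadratic in $\ln(1/\delta)$. We have determined the worst case up to constants for general rewards, and up to powers of $\ln K$ for Gaussian rewards.

Several questions remain. For Gaussian classes with bounded means, our results place the peak overhead between $K^{1/4}$ and $K^{1/2}$, up to logarithms. The joint dependence on $m$ and $K$ in the Gaussian case is also open. Finally, it would be useful to know whether a polynomial gap occurs in a standard model such as linear bandits.

# Appendix

## A Related Work

Apart from Balagopalan et al. (2026), the closest work concerns infinite reservoirs of arms. Aziz et al. (2018) gave an FC bound of order $\ell^2$, which Gong and Sellke (2023) improved to order $\ell$ in expectation. Building on Grossman and Moshkovitz (2016), Gong and Sellke also showed that the optimal budget has order $\ell\ln^2\ell$. To our knowledge, this was the largest superlinear growth in $\ell$ proved for FB in a bandit problem whose FC cost is linear. Our results show that the quadratic cost, avoidable for reservoirs, is necessary in general.

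Other separations concern a unique correct answer. Carpentier and Locatelli (2016) prove a $\log K$ cost for not knowing the complexity of the instance. Degenne (2023) and Goldberger (2026) compare FB error exponents with those of the best static allocation for each instance, and Degenne obtains a factor $K$ for a positivity task. Those benchmarks are instance-wise and asymptotic. Against a known slope, a unique answer always gives constant overhead. Degenne and Koolen (2019) characterize the asymptotic FC complexity with multiple correct answers.

In query complexity, it is well known that majority voting need not amplify an algorithm for a relation. Suruga (2026) discusses unbounded gaps between zero-error and bounded-error cost for relations. Ben-David and Blais (2025) discuss gaps between expected and worst-case cost at a given error. Our problems must meet a further constraint, namely a linear expected cost at every error level.

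We borrow several techniques. Appendix D uses the hash functions of Siegel (2004) and a closure argument on expanders familiar from proof complexity (e.g., Alekhnovich et al., 2005). Appendix E uses the stored-mean update of delayed optimal tracking (Komiyama et al., 2022) and halving (Karnin et al., 2013). Allowing a small loss at each of logarithmically many stages follows Grossman and Moshkovitz (2016).

## B Voting with a Threshold: Quorum

**Proof of Theorem 3.1.** We have $v\ge\max\{1,4\ell/m\}\ge\ell/k$ and $N\le9\ell$, so $N/v\le9k$. A wrong output requires $v$ wrong copies. Its probability is at most

$$\binom Nv\delta_0^v\le(9ek\,e^{-5k})^v\le e^{-kv}\le\delta,$$

where we used $9ek\le e^{4k}$ for $k\ge1$.

By Markov's inequality, a copy exceeds $40Ak$ pulls with probability at most $1/8$. It is wrong with probability at most $\delta_0\le1/8$. So it casts a correct vote within $40Ak$ pulls with probability at least $3/4$. By Hoeffding's inequality, at least $N/2$ copies do so, except with probability $e^{-N/8}\le\delta$. In that case, some best arm has $v$ votes by time $40AkN\le360Ak\ell$.

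The bound on $B^*$ follows from (1) and $\ln(2/\delta)\le2\ell$. ∎

**Proof of Proposition 5.1.** For part 1, set

$$\kappa=\frac12\left(\frac{1-2\delta_0}{m}-\delta_0\right)>0,\qquad N=\left\lceil\frac{\ell}{2\kappa^2}\right\rceil,\qquad v=\lceil(\delta_0+\kappa)N\rceil.$$

A copy votes wrongly with probability at most $\delta_0$. On each instance, some fixed best arm receives the copy's vote within $f$ pulls with probability at least $(1-2\delta_0)/m=\delta_0+2\kappa$. Hoeffding's inequality bounds both the error probability and $\mathbb P(\tau>Nf)$ by $e^{-2N\kappa^2}\le\delta$.

For part 2, take all Gaussian instances with $m+1$ arms in which one mean is negative and the others are zero. After one pull, the algorithm outputs each arm with probability $1/(m+2)$, and otherwise never stops. This algorithm is weak at level $\delta_0$.

On the all-zero mean vector, any FB algorithm outputs some arm with probability at least $1/(m+1)$. Give that arm a negative mean tending to zero. The law of the output converges, so the worst-case error is at least $1/(m+1)$. ∎

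## C A Lower Bound for General Rewards

We prove Theorem 3.2. Let $a=A/3\ge2$ and $\eta=1/(am)\le1/2$.

**The class.** There is one instance for each $\theta\in\{0,1\}^m$. It has two kinds of arms.

- *Candidates* $(i,z)\in[m]\times\{0,1\}$. The reward is $1$ if $z=\theta_i$, and is Bernoulli$(1-\eta)$ otherwise.
- *Hints* $k\in[m]$. A pull produces $Y\in\{0,1,*\}^m$ with independent coordinates. Each $Y_i$ is the blank symbol $*$ with probability $1-\eta/k$. Given that it is not blank, it equals $\theta_i$ with probability $e^k/(1+e^k)$. The reward is a fixed injective encoding of $Y$ in $[0,1/4]$.

The best arms are the $m$ candidates $(i,\theta_i)$.

**The FC algorithm.** If $\ell\le m$, pull hint $k=\lceil\ell\rceil$ until some coordinate is not blank. Output $(i,Y_i)$ for the least such $i$. The error probability is $1/(1+e^k)\le\delta$. A pull is entirely blank with probability at most $e^{-1/(ak)}$, so

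$$\mathbb E[\tau]\le(1-e^{-1/(ak)})^{-1}\le ak+1\le3a\ell.$$

If $\ell>m$, alternate between $(1,0)$ and $(1,1)$ until one gives reward zero, and output the other. This is never wrong, and $\mathbb E[\tau]\le2/\eta\le2a\ell$. Hence the class has slope $A$.

To verify (2), let $t=3a\ell y$. In the first case, $\mathbb P(\tau>t)\le e^{-\lfloor t\rfloor/(ak)}\le e^{-y}$, since $k\le2\ell$ and $\lfloor t\rfloor\ge2a\ell y$. In the second, $\mathbb P(\tau>t)\le e^{-\eta\lfloor t/2\rfloor}\le e^{-y}$, since $\lfloor t/2\rfloor\ge a\ell y$.

**The FB lower bound.** Draw $\theta$ uniformly. It suffices to bound the average error of a deterministic algorithm making exactly $B$ pulls. The case $B=0$ is immediate, so assume $B\ge1$. Note that $b=B/a$ and $\eta B=b/m$. Set $s=b/m+\sqrt b$.

Let $S_i(t)$ be the sum of the indices $k$ over those hint pulls, up to time $t$, whose coordinate $i$ was not blank. Let $Z_t$ indicate that no candidate has given reward zero by time $t$. Define

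$$\Phi_t=\frac{Z_t}{(1-\eta)^t}\prod_{i=1}^m\bigl(s-S_i(t)-\eta(B-t)\bigr)_+ .$$

We claim that $\Phi_t$ is a submartingale.

- At a hint pull, $Z_t$ is unchanged. The increments of $S_1,\dots,S_m$ are conditionally independent, each with mean $k\cdot\eta/k=\eta$. The term $\eta(B-t)$ falls by $\eta$. By Jensen's inequality, no factor decreases in conditional expectation. By independence, neither does the product.
- At a candidate pull, the product does not decrease. If $Z_t=1$, then $Z_{t+1}=1$ with probability at least $1-\eta$.

Let $E=\{Z_B=1,\ \max_iS_i(B)<s\}$. We have $\Phi_0=(\sqrt b)^m$ and $\Phi_B\le(1-\eta)^{-B}s^m\mathbf 1_E$. Therefore

$$\mathbb P(E)\ge(1-\eta)^B(1+\sqrt b/m)^{-m}\ge(1-\eta)^Be^{-\sqrt b}.$$

Fix a history in $E$. For every $\theta$ and $i$, flipping $\theta_i$ multiplies the likelihood by at least $\rho:=e^{-s}(1-\eta)^B$. Here the first factor accounts for hints and the second for candidates. Both values of $\theta_i$ thus have posterior probability at least $\rho/(1+\rho)\ge\rho/2$. Hints are never best arms, so every output is wrong with at least this probability.

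Since $-\ln(1-\eta)\le3\eta/2$, the average error is at least

$$\tfrac12(1-\eta)^{2B}e^{-s-\sqrt b}\ge\tfrac12e^{-2\sqrt b-4b/m}.$$

If this is at most $\delta$, then $2\sqrt b+4b/m\ge\ell-\ln2\ge0.3\ell$. One of the two terms is at least $0.15\ell$, which gives $b\ge\ell\min\{m,\ell\}/200$. Finally, $B=Ab/3$. ∎

## D A Lower Bound for Gaussian Rewards

Theorem 4.1 and Corollary 4.2 both follow from the next proposition.

**Proposition D.1.** Let $L,q,M$ be powers of two. Set $W=ML$ and $d=\log_2W+3$, and suppose that

$$d\le L,\qquad 20dL\le q\le M,\qquad q^2\le ML^2.\tag{3}$$

For every $\beta>0$, there is a Gaussian class with at most $2M+256qd^2$ arms, means in $[-\beta,1]$ and slope

$$A=C\left(d^2\lceil L/\beta^2\rceil+dq/L^2\right),$$

such that $B^*(\mathcal M,\delta)>q$ whenever $\ell\ge8dL$.

### D.1 The class

Let $V=\{0,1\}^{d-3}$ be a set of $W$ *nodes*, and note that $d\ge4$. Partition $V$ into *groups* $V_1,\dots,V_M$ of $L$ nodes each. An *edge* is a pair $e=(v,z)\in V\times\{0,1\}$, and $v$ is its tail.

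There are $256qd$ *cells*. By Lemma F.1, we can fix a set $\Gamma(e)$ of $d$ cells for each edge so that

$$\Bigl|\bigcup_{e\in S}\Gamma(e)\Bigr|>\tfrac34d|S|\qquad\text{whenever }1\le|S|\le q.\tag{4}$$

A *memory* $x$ assigns a value $x_j\in V$ to each cell $j$. It defines a directed graph in which the head of $e$ is the bitwise XOR $\bigoplus_{j\in\Gamma(e)}x_j$. This graph has $W2^k$ walks of length $k$.

Call $u\in[M]$ a *trap* if, for every $k\in[L]$, at most $L$ walks of length $k$ end in $V_u$.

Let $n=q/L+1$ and $\eta=L/q$. There is one instance for each memory $x$ and each $h\in[n]$. It has three kinds of arms.

- *Bit arms*, one for each bit of each cell. The mean is $-\beta$ times that bit.
- *Exit arms* $u\in[M]$. The mean is $1-\eta$ if $u$ is a trap, and $1$ otherwise.
- *Haystack arms*, indexed by $[n]$. The needle $h$ has mean $1$, and the others have mean $0$.

The best arms are the needle and the exits that are not traps. Since $n\le M$, the number of arms is as claimed.

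### D.2 The FC algorithm

**Case 1: $\ell\le L/4$.** Let $k=\lceil\log_2(2/\delta)\rceil\le4\ell\le L$. Choose a uniform starting node and $k$ uniform bits. Follow the walk that they specify, and output the exit of the group where it ends.

This requires reading at most $kd^2\le L^3$ bits of memory. Read each by averaging $r=\lceil32L/\beta^2\rceil$ pulls and comparing with $-\beta/2$. The probability of any misreading is at most

$$L^3e^{-r\beta^2/8}\le L^3e^{-4L}\le e^{-L}\le\delta/2.$$

The true walk is uniform among all walks of length $k$. It therefore ends in a trap with probability at most $ML/(W2^k)\le\delta/2$. The cost is at most $4d^2r\ell$.

**Case 2: $\ell>L/4$.** Repeat the following round. Pull each haystack arm $\lceil8\ln(4n)\rceil$ times and select the empirical leader. Pull it $\lceil8(\ell+1)\rceil$ more times, and output it if these new rewards average more than $1/2$.

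The leader is the needle with probability at least $3/4$. So a round stops with probability at least $\frac34(1-e^{-2})>\frac12$. It gives a wrong output with probability at most $e^{-\ell-1}$. The total error is thus at most $2e^{-\ell-1}\le\delta$. The expected cost is $O(n\ln(4n)+\ell)=O((dq/L^2+1)\ell)$.

The two cases establish the claimed slope.

### D.3 The FB lower bound

Draw $x$ and $h$ uniformly and independently. It suffices to show that every deterministic algorithm making $q$ pulls has average error greater than $e^{-8dL}$.

**Step 1: A reference experiment.** Under the law $\mathbb Q$, the memory $x$ is uniform and the bit arms are as above. However, all exits have mean $1$ and all haystack arms have mean $0$. The reward at time $t$ is the mean of the pulled arm plus $\zeta_t$, where the $\zeta_t$ are independent standard Gaussians, independent of $x$.

Let $\hat u=\hat J$ if $\hat J$ is an exit, and let $\hat u$ be the first exit otherwise. Let $\hat h$ be a least-pulled haystack arm other than $\hat J$. It is pulled at most $q/(n-1)=L$ times. If $\hat u$ is a trap, then $\hat J$ is wrong for the instance $(x,\hat h)$.

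Given $x$, the likelihood ratio of the instance $(x,h)$ to the reference experiment is

$$\Lambda_{x,h}=\exp\Bigl(\sum_{t\le q}(\Delta_t\zeta_t-\Delta_t^2/2)\Bigr).$$

Here $\Delta_t$ is $1$ at a pull of $h$, is $-\eta$ at a pull of a trap, and is $0$ otherwise. For $h=\hat h$, we have $\sum_t|\Delta_t|\le L+\eta q=2L$.

The event $Z=\{\max_t|\zeta_t|\le d\}$ has probability at least $1-2qe^{-d^2/2}\ge1/2$. On $Z$, we have $\Lambda_{x,\hat h}\ge e^{-3dL}$. Keeping only the term $h=\hat h$, the average error satisfies

$$\frac1n\,\mathbb E_{\mathbb Q}\sum_h\Lambda_{x,h}\mathbf 1\{\hat J\notin G(x,h)\}\ \ge\ \frac{e^{-3dL}}n\,\mathbb Q(Z,\ \hat u\text{ is a trap}).\tag{5}$$

For Steps 2 to 4, condition on $\zeta_1,\dots,\zeta_q$. The run is then a deterministic procedure that adaptively queries at most $q$ cells of the uniform memory.

**Step 2: Few edges become known.** For the analysis, maintain a set $X$ of *exposed* cells and a set $O$ of *open* edges, both initially empty. When a cell is queried, do the following.

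1. Add the cell to $X$.
2. While some edge outside $O$ has more than $d/2$ cells in $X$, add the first such edge to $O$ and add all its cells to $X$.
3. Reveal the values of all newly exposed cells.

The *view* is everything revealed so far. The edges opened by the next query are determined by the current view. Given the view, the unexposed cells are independent and uniform.

Each opening adds fewer than $d/2$ cells. If $|O|$ ever reached $q$, then (4) would give $\frac34dq<|X|\le q+\frac12dq$, contradicting $d\ge4$. Hence $|O|<q$ throughout.

*Claim. Between queries, and after the last one, the heads of any $q$ or fewer unopened edges are independent and uniform given the view.*

To see this, let $S$ be a nonempty set of at most $q$ unopened edges. By (4), the number of cells belonging to exactly one edge of $S$ is at least

$$2\Bigl|\bigcup_{e\in S}\Gamma(e)\Bigr|-d|S|>d|S|/2.$$

At most $d|S|/2$ cells of these edges are exposed. So some edge of $S$ has an unexposed cell that no other edge of $S$ uses. Its head is uniform given the view and the other heads. Remove this edge and use induction on $|S|$. This proves the claim.

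**Step 3: The open edges may never merge.** List the heads of the open edges in order of opening, and pad the list to length $q$ with independent uniform nodes. Apply the claim just before each query, to the edges that this query opens. It shows that the list consists of independent uniform nodes.

Let $E$ be the event that the open edges have distinct heads and that every group contains fewer than $d$ of these heads. Since $q/W\le1/2$, the entries of the list are distinct with probability

$$\prod_{j<q}(1-j/W)\ge e^{-q^2/W}\ge e^{-L},$$

where the last step uses (3). Given that they are distinct, some group contains at least $d$ of them with probability at most $M\binom qdM^{-d}\le M/d!\le1/2$. Therefore

$$\mathbb Q(E\mid\zeta)\ge\tfrac12e^{-L}.\tag{6}$$

**Step 4: The chosen exit may be a trap.** Fix a final view in $E$. It determines $\hat u$. Let $U$ be the set of nodes from which a walk of length less than $L$ along open edges ends in $V_{\hat u}$. We allow length zero, so $V_{\hat u}\subseteq U$.

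Every node is the head of at most one open edge, and fewer than $d$ nodes of $V_{\hat u}$ are such heads. Hence $|U|\le L+(d-1)(L-1)\le dL$.

Suppose that no unopened edge has its head in $U$. Trace backwards any walk of length $k\le L$ that ends in $V_{\hat u}$. Each edge in turn has its head in $U$, so it is open. The walk is therefore determined by its endpoint. There are at most $L$ such walks, so $\hat u$ is a trap.

There are $N\le2W$ unopened edges. Each has its head in $U$ with probability $p=|U|/W\le d/M\le1/2$, and $Np\le2dL$. By the claim, these events are $q$-wise independent. Since $q\ge20dL$, Lemma F.2 gives

$$\mathbb Q(\hat u\text{ is a trap}\mid\zeta,\text{view})\ge e^{-4dL}-(e/10)^q\ge\tfrac12e^{-4dL}.\tag{7}$$

**Step 5: Combining the bounds.** By (5), (6), (7) and $\mathbb Q(Z)\ge1/2$, the average error is at least $e^{-7dL-L}/(8n)$. We have $8n\le2^d<e^d$ and $d+L\le dL$, so this exceeds $e^{-8dL}$. This proves Proposition D.1. ∎

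### D.4 Choosing the parameters

**Proof of Theorem 4.1.** Let $\psi=\min\{\ell^2,\ell+K\}$ and $g=\lceil2\log_2K\rceil+3\ge5$.

*Case 1: $\psi\le200g^4\ell$.* Take the two instances $(1,0,0,\dots)$ and $(0,1,0,\dots)$. Pulling the first arm $\lceil8\ell\rceil$ times gives slope $9$. After $B$ pulls, the KL divergence between the two instances is at most $B/2$. Data processing and the bound $\mathrm{kl}(\delta,1-\delta)\ge\ln(1/(2.4\delta))$ (Kaufmann et al., 2016) give $B^*\ge2(\ell-\ln2.4)\ge\ell/5$. This suffices.

*Case 2: $\psi>200g^4\ell$.* Then $\ell>200g^4$ and $K>100g^4\ell$. Let $L$ be the largest power of two not exceeding $\ell/(8g)$. Let $q=M$ be the largest power of two not exceeding $\min\{L^2,K/(258g^2)\}$.

Since $W\le K^2$, we have $d\le g$. Also $L\ge\ell/(16g)\ge40g$ and $K/(258g^2)\ge5\ell\ge40gL$. Thus $q\ge20gL$, and (3) holds.

Apply Proposition D.1 with $\beta=\sqrt L$. It uses at most $258qg^2\le K$ arms, and we give any remaining arms mean zero. The slope is $A=O(g^2)$. Since $\ell\ge8dL$ and $K\ge\ell$,

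$$B^*>q=\Omega(\psi/g^2)=\Omega(A\psi/g^4).\qquad∎$$

**Proof of Corollary 4.2.** Take $\beta=1$, $q=L^3$ and $M=L^4$, where $L$ is a large power of two. Then (3) holds, $K=\Theta(L^4)$, $d=\Theta(\ln K)$ and $A=O(d^2L)$. At $\ell=8dL$, we have $A\ell^2=O(d^4L^3)$, whereas $B^*>L^3$. ∎

## E An Upper Bound for Gaussian Rewards

We prove Theorem 4.3. Let $\mathcal A$ have slope $A$. Set $\ell_0=1+2\ln(2K)$ and $\gamma=1/(12A\ell_0)$. We first use $\mathcal A$ to attach an answer and a sampling design to every mean vector, including those outside $\mathcal M$.

**Lemma E.1 (Certificates).** For every $\xi\in\mathbb R^K$, there are an arm $j(\xi)$ and a probability vector $w(\xi)$ such that

$$\mu\in\mathcal M,\quad\|\xi-\mu\|_{w(\xi)}^2<\gamma\quad\Longrightarrow\quad j(\xi)\in G(\mu).$$

*Proof.* Run $\mathcal A(e^{-\ell_0})$ on Gaussian arms with means $\xi$, and truncate it after $\lfloor1/\gamma\rfloor$ pulls. Let $n_i$ be the number of pulls of arm $i$. We choose an event $E$ and an arm $j$ as follows.

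- If the run fails to stop in time with probability at least $1/2$, let $E$ be that event and let $j=1$. By Markov's inequality, $\mathbb P_\mu(E)\le1/12$ for all $\mu\in\mathcal M$.
- Otherwise, let $j$ be the first arm that is output in time with probability at least $1/(2K)$, and let $E$ be that event. Then $\mathbb P_\mu(E)\le e^{-\ell_0}$ for all $\mu\in\mathcal M$ with $j\notin G(\mu)$.

In either case, $\mathbb P_\xi(E)^2/\mathbb P_\mu(E)\ge e$ whenever $\mu\in\mathcal M$ and $j\notin G(\mu)$. For these $\mu$, Lemma F.3 gives $\sum_i\mathbb E_\xi[n_i\mid E](\xi_i-\mu_i)^2\ge1$.

The numbers $\gamma\,\mathbb E_\xi[n_i\mid E]$ sum to at most one. Spread the remaining mass equally among the arms to obtain $w(\xi)$. All these choices are measurable in $\xi$. ∎

**Fractional pulls.** Interpolating the partial sums of the rewards of arm $i$ with independent Brownian bridges gives a Brownian motion with drift $\mu_i$. The learner can therefore *observe arm $i$ for a real duration $y$* and obtain a fresh $\mathcal N(y\mu_i,y)$ variable. Over the whole run, the number of actual pulls exceeds the total duration by at most $K$.

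Let $N$ be the power of two in $[K,2K)$, and set

$$R=1+\log_2N,\qquad\rho=\frac{\sqrt\gamma}{2R},\qquad S=\frac{4(\ell+3K)}{\rho^2},\qquad s=\frac SN.$$

> **Algorithm 2: Track and halve**
> 1. Observe each arm for duration $s$. Let $\xi_1$ be the vector of empirical means.
> 2. For $t=1,\dots,N$, let $w_t=w(\xi_t)$. Observe each arm $i$ for duration $sw_{t,i}$, obtaining $X_{t,i}$. Set $\xi_{t+1,i}=(1-w_{t,i})\xi_{t,i}+X_{t,i}/s$.
> 3. Let $U=[N]$. While $|U|>1$:
>    - Let $\bar w$ be the average of $w_t$ over $t\in U$.
>    - Observe each arm $i$ for duration $S\bar w_i$, obtaining fresh empirical means $\hat\mu$. Coordinates of weight zero are ignored.
>    - Keep the half of $U$ with the smallest values of $\hat e_t=\|\xi_t-\hat\mu\|_{w_t}$.
> 4. Output $j(\xi_t)$ for the remaining index $t$.

**Proof of Theorem 4.3.** The algorithm uses at most $(R+1)S+K=O(A(\ell+K)\ln^4K)$ pulls. Fix $\mu\in\mathcal M$ and let $e_t=\|\xi_t-\mu\|_{w_t}$. By Lemma E.1, it suffices to show that the surviving index has $e_t<\sqrt\gamma$ with probability at least $1-\delta$.

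*Tracking.* Condition on the past, and write $y=\xi_{t,i}-\mu_i$ and $w=w_{t,i}$. The new error $Y=\xi_{t+1,i}-\mu_i$ has law $\mathcal N((1-w)y,w/s)$, so

$$\mathbb E\,e^{sY^2/4}=\frac1{\sqrt{1-w/2}}\exp\left(\frac{s(1-w)^2y^2}{4(1-w/2)}\right)\le e^{w/2}\,e^{s(1-w)y^2/4}.$$

The coordinates are conditionally independent, and the weights sum to one. Hence

$$\mathbb E\left[e^{s\|\xi_{t+1}-\mu\|_2^2/4}\,\middle|\,\text{past}\right]\le e^{1/2}\,e^{s(\|\xi_t-\mu\|_2^2-e_t^2)/4}.$$

Iterating, and using $\mathbb E\,e^{s\|\xi_1-\mu\|_2^2/4}=2^{K/2}$, gives

$$\mathbb E\exp\Bigl(\frac s4\sum_{t\le N}e_t^2\Bigr)\le e^{N/2}2^{K/2}\le e^{2K}.$$

By Markov's inequality, the average of $e_t^2$ over $[N]$ is at most $\rho^2$, except with probability $e^{2K-S\rho^2/4}=e^{-\ell-K}$. In that case, the average of $e_t$ is at most $\rho$.

*Halving.* In each round, $S\|\hat\mu-\mu\|_{\bar w}^2$ is conditionally chi-squared with at most $K$ degrees of freedom. Thus $\|\hat\mu-\mu\|_{\bar w}\le\rho$, except with probability $2^{K/2}e^{-S\rho^2/4}\le e^{-\ell-K}$. When this holds, the triangle and Cauchy–Schwarz inequalities give

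$$\frac1{|U|}\sum_{t\in U}|\hat e_t-e_t|\le\frac1{|U|}\sum_{t\in U}\|\hat\mu-\mu\|_{w_t}\le\|\hat\mu-\mu\|_{\bar w}\le\rho.$$

The round changes the average of $e_t$ over $U$ by

$$\frac1{|U|}\Bigl(\sum_{\text{kept}}e_t-\sum_{\text{dropped}}e_t\Bigr)\le\frac1{|U|}\Bigl(\sum_{\text{kept}}\hat e_t-\sum_{\text{dropped}}\hat e_t\Bigr)+\rho\le\rho.$$

After $R-1$ rounds, the survivor has $e_t\le R\rho<\sqrt\gamma$. The total failure probability is at most $Re^{-\ell-K}\le\delta$. ∎

## F Lemmata

The first two lemmas are standard. We include their proofs for completeness.

**Lemma F.1 (Expansion).** Given $2^{d-2}$ edges and an integer $q\ge1$, there are $d$-element sets $\Gamma(e)\subseteq[256qd]$ satisfying (4).

*Proof.* Split the cells into $d$ blocks of size $256q$. Let every edge choose one uniform cell from each block, independently.

Fix a set of $s\le q$ edges and reveal its $ds$ choices in order. Each choice repeats an earlier cell with conditional probability at most $1/256$. Failure of (4) requires at least $ds/4$ repeats, which has probability at most $2^{ds}256^{-ds/4}=2^{-ds}$. A union bound over all sets gives $\sum_{s\ge1}2^{(d-2)s}2^{-ds}=1/3<1$. ∎

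**Lemma F.2 (Limited independence).** Suppose that $N$ events are $q$-wise independent and each has probability $p\le1/2$. Then none of them occurs with probability at least $e^{-2Np}-(eNp/q)^q$.

*Proof.* By the Bonferroni inequalities, this probability lies between the inclusion–exclusion sums truncated at orders $q-1$ and $q$. Fully independent events have the same two sums, so $(1-p)^N$ also lies between them. The sums differ by $\binom Nqp^q\le(eNp/q)^q$. Finally, $(1-p)^N\ge e^{-2Np}$. ∎

**Lemma F.3 (Conditional change of measure).** Consider an algorithm making a bounded number of pulls of unit-variance Gaussian arms, with $n_i$ pulls of arm $i$. For all mean vectors $\xi,\mu$ and every event $E$ determined by the run with $\mathbb P_\xi(E)>0$,

$$\sum_i\mathbb E_\xi[n_i\mid E]\,(\xi_i-\mu_i)^2\ge\ln\frac{\mathbb P_\xi(E)^2}{\mathbb P_\mu(E)}.$$

*Proof.* Let $D=\sum_in_i(\xi_i-\mu_i)^2$. Let $\Lambda_+$ and $\Lambda_-$ be the likelihood ratios of the mean vectors $\mu$ and $2\xi-\mu$ with respect to $\xi$. Their linear terms cancel, so $\Lambda_+\Lambda_-=e^{-D}$. By the Jensen and Cauchy–Schwarz inequalities,

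$$\mathbb P_\xi(E)\,e^{-\mathbb E_\xi[D\mid E]/2}\le\mathbb E_\xi\bigl[\mathbf 1_E\sqrt{\Lambda_+\Lambda_-}\bigr]\le\sqrt{\mathbb E_\xi[\mathbf 1_E\Lambda_+]\;\mathbb E_\xi[\Lambda_-]}=\sqrt{\mathbb P_\mu(E)}.$$

Taking logarithms completes the proof. ∎
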